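# INEUS through Finite Differences: A Short Proof of the Approximation Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Dupret, Gallon and Cheridito on INEUS, a regression-based neural solver for partial integro-differential equations (PIDEs). The theorem says that, for a linear equation, $n$ exact regressions followed by an averaging step reproduce a relaxed Feynman–Kac operator up to explicit errors. Our proof applies the Feynman–Kac operator to all the iterates at once. On the resulting family of real functions, differentiation in time coincides with forward differencing in the iteration index, and the theorem follows from the formulas of Newton and Taylor. The hypotheses and error bounds are unchanged, and no semigroup theory is needed.

## 1 Introduction

Neural solvers for PIDEs must handle a nonlocal term that is expensive to evaluate in high dimensions. The INEUS method of Dupret, Gallon and Cheridito [1], which builds on [2], repeatedly regresses a network onto a frozen target containing one sampled jump. Its main theoretical guarantee, [1, Theorem 3.5], compares one training epoch with a relaxed Feynman–Kac operator.

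**The semigroup proof.** The proof in [1] is the only one we know of. It first shows that the linear Feynman–Kac operators form a strongly continuous semigroup and identifies the generator with the integro-differential operator (Proposition 3.2 there). A second use of Itô's formula, combined with the Banach-space Taylor formula for semigroups, then expands the exact evolution (Proposition 3.4 there). Finally, an induction places the residual of each iterate in the domain of a suitable power of the generator, and the recursion is summed by the hockey-stick identity. General rate theorems for product formulas, such as those in [3], offer no shortcut: they require a bounded and stable one-step operator, whereas the INEUS step is in general unbounded.

**Finite differences and Dynkin expansions.** Expanding an expectation by repeated use of Dynkin's formula [4] is classical; see [5] for a recent instance with smooth test functions. The differential-difference system (12) behind our proof is the backward equation of a Poisson process. The same structure underlies Hille's exponential formula [6] and Chernoff's $\sqrt n$-lemma [7]. For linear ordinary differential equations, finite differences are also known to reproduce Taylor coefficients exactly [8].

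**Contributions.** We observe that the INEUS iterates themselves supply the test functions for a Dynkin expansion. This simplifies the proof in three ways:

- One identity between real functions of one variable gives the expansions of both the algorithm and the exact evolution.
- Itô's formula is used once. The Markov property, the semigroup law, strong continuity and Bochner integrals are not used.
- The generator enters only through its definition. We need neither a general identification of it nor the domains of the successive residuals.

Three elementary ingredients are shared with [1] and reproved here: the description of the regression step, Dynkin's formula and a bound on binomial coefficients. Appendix A contains the complete proof. Appendix B adds two remarks on which the proof does not depend.

## 2 INEUS

We work in the linear setting of [1, Section 3]. Let $D_T=[0,T)\times\mathbb R^d$ and $\bar D_T=[0,T]\times\mathbb R^d$, and let $\mathcal C$ be the space of bounded, uniformly continuous functions on $\bar D_T$. The PIDE is $\mathcal Au=0$ on $D_T$ with $u(T,\cdot)=\varphi$, where

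$$
\mathcal A\psi=\partial_t\psi+b^\top\nabla_x\psi+\tfrac12\operatorname{Tr}[\sigma\sigma^\top\nabla_x^2\psi]-c\psi+f
+\lambda\int_E\big(\psi(t,x+\gamma(t,x,e))-\psi(t,x)\big)\,\nu(de).
\tag{1}
$$

Here $\nu$ is a probability measure on $E=\mathbb R^l\setminus\{0\}$, and $b$, $\sigma$ and $\lambda\ge0$ are functions of $(t,x)$. The data satisfy $f,c,\varphi\in\mathcal C$ and $c\ge c_0>0$.

The subsets of $\mathcal C$ with terminal values $\varphi$ and $0$ are denoted by $\mathcal C_\varphi$ and $\mathcal C_0$. The class $\mathcal U$ consists of those $\psi\in C^{1,2}(D_T)\cap C(\bar D_T)$ for which the integral in (1) is finite. A function on $D_T$ is identified with its continuous extension to $\bar D_T$ when there is one.

For $\xi>0$, the single-jump target $\mathcal G_\xi(y,e,\psi)$ is obtained from $\psi(y)+\xi\mathcal A\psi(y)$ by replacing the integral in (1) with its integrand at $e$. Let $\mu$ be a probability measure with full support on $D_T$, and let $(Y,E_1)\sim\mu\otimes\nu$. We call $u_0,\dots,u_n\in\mathcal U\cap\mathcal C_\varphi$ *exact inner iterates* if, for each $i<n$, the variable $\mathcal G_\xi(Y,E_1,u_i)$ is square-integrable and $u_{i+1}$ minimizes

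$$
v\longmapsto\mathbb E\Big[\big(v(Y)-\mathcal G_\xi(Y,E_1,u_i)\big)^2\Big]
\tag{2}
$$

over $L^2(\mu)$. This is what [1, Theorem 3.5] assumes of its networks. Their parametrization plays no further role.

As in [1], the coefficients are taken to be regular enough that the residuals $\mathcal Au_i$ are continuous on $D_T$. This standing assumption is invoked at the start of [1, Appendix B.6]. It holds, for example, if $b,\sigma,\lambda$ and each $\gamma(\cdot,e)$ are continuous, and our Appendix B.2 shows that it cannot simply be dropped.

For any finite sequence $(z_i)$, write $\delta z_i=(z_{i+1}-z_i)/\xi$.

**Lemma 2.1.** *Exact inner iterates satisfy $\delta u_i\in\mathcal C_0$ and*

$$
\mathcal Au_i=\delta u_i\quad\text{on }D_T,\qquad 0\le i<n.
\tag{3}
$$

## 3 Convergence analysis

### 3.1 The Feynman–Kac operators

For $y=(t,x)\in\bar D_T$, let $X$ solve

$$
dX_s=b(s,X_s)\,ds+\sigma(s,X_s)\,dW_s+\int_E\gamma(s,X_{s-},e)\,N(ds,de),\qquad X_t=x,
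$$

on $[t,T]$. Here $W$ is a Brownian motion, and the jump measure $N$ has compensator $\lambda(s,X_{s-})\,\nu(de)\,ds$. Put $Y^y_s=(t+s,X_{t+s})$ and $Z_s=\exp(-\int_0^sc(Y^y_r)\,dr)$. For $s\ge0$ and $\tau=s\wedge(T-t)$, define

$$
\mathcal S_s\psi(y)=\mathbb E\big[Z_\tau\psi(Y^y_\tau)\big],
\qquad
\mathcal T_s\psi(y)=\mathcal S_s\psi(y)+\mathbb E\int_0^\tau Z_rf(Y^y_r)\,dr.
\tag{4}
$$

Following [1], we assume that $X$ exists and is unique, and that each $\mathcal T_s$ maps $\mathcal C$ into itself. Clearly $\mathcal S_s$ is linear, $\mathcal S_0=\mathcal T_0$ is the identity, and $\|\mathcal S_s\psi\|_\infty\le\|\psi\|_\infty$. The relaxed operator and the generator are

$$
\mathcal T_{h,\alpha}\psi=\Big(1-\frac\alpha h\Big)\psi+\frac\alpha h\mathcal T_h\psi,
\qquad
\mathcal A_0\psi=\lim_{s\downarrow0}\frac{\mathcal S_s\psi-\psi}{s}.
$$

The domain $D(\mathcal A_0)$ consists of those $\psi\in\mathcal C$ for which the limit exists in $(\mathcal C,\|\cdot\|_\infty)$.

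Our only input from stochastic calculus is the following pointwise statement.

**Proposition 3.1 (Dynkin's formula).** *Let $\psi\in\mathcal U\cap\mathcal C$ and $g\in\mathcal C_0$ satisfy $\mathcal A\psi=g$ on $D_T$. For each $y\in\bar D_T$, the function $s\mapsto\mathcal T_s\psi(y)$ is continuously differentiable on $[0,\infty)$, with derivative $\mathcal S_sg(y)$.*

### 3.2 The approximation theorem

Suppose that $\mathcal Au_0\in D(\mathcal A_0^n)$, and abbreviate

$$
a_j=\mathcal A_0^{j-1}(\mathcal Au_0)\quad(1\le j\le n+1),
\qquad
p_{n,j}=\frac{n(n-1)\cdots(n-j+1)}{n^j}\quad(1\le j\le n).
$$

The remainders considered in [1] are the following elements of $\mathcal C$:

$$
E_n(h)=\sum_{j=1}^n\frac{h^j}{j!}(p_{n,j}-1)\,a_j,
\tag{5}
$$

$$
R_{n+1}(h)=\mathcal T_hu_0-u_0-\sum_{j=1}^n\frac{h^j}{j!}\,a_j,
\qquad
\widetilde R_n(h)=\frac{R_{n+1}(h)}h.
\tag{6}
$$

As there, $\mathcal O$-terms refer to $h\downarrow0$ with $n$ and $u_0$ fixed.

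**Theorem 3.2 ([1, Theorem 3.5]).** *Let $n\ge1$, $h>0$, $\xi=h/n$ and $\alpha>0$. Let $u_0,\dots,u_n$ be exact inner iterates starting from the network $u_0=u_{\theta^{(k)}}$ of epoch $k$, and suppose that $\mathcal Au_0\in D(\mathcal A_0^n)\cap\mathcal C_0$. Then the Polyak average $u^{(k+1)}=(1-\frac\alpha h)u_0+\frac\alpha hu_n$ satisfies*

$$
u^{(k+1)}=u_0+\alpha\sum_{j=1}^n\frac{h^{j-1}}{j!}\,a_j+\frac\alpha hE_n(h)\quad\text{on }\bar D_T.
\tag{7}
$$

*The remainders obey*

$$
\|E_n(h)\|_\infty\le\frac{h^2}{2n}\sum_{j=2}^n\frac{h^{j-2}}{(j-2)!}\,\|a_j\|_\infty,
\tag{8}
$$

$$
\|R_{n+1}(h)\|_\infty\le\frac{K\,h^{n+1}}{(n+1)!},
\qquad
K:=\sup_{s>0}\frac{\|\mathcal S_sa_n-a_n\|_\infty}{s}<\infty.
\tag{9}
$$

*Consequently,*

$$
\|u^{(k+1)}-\mathcal T_{h,\alpha}u_0\|_\infty
\le\frac\alpha h\|E_n(h)\|_\infty+\alpha\|\widetilde R_n(h)\|_\infty
=\mathcal O\Big(\frac{\alpha h}n\Big)+\mathcal O(\alpha h^n).
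\tag{10}
$$

*If $\alpha=h$, then $u^{(k+1)}=u_n$, $\mathcal T_{h,\alpha}=\mathcal T_h$, and*

$$
\|u^{(k+1)}-\mathcal T_hu_0\|_\infty
\le\|E_n(h)\|_\infty+\|R_{n+1}(h)\|_\infty
=\mathcal O\Big(\frac{h^2}n\Big)+\mathcal O(h^{n+1}).
\tag{11}
$$

The statement in [1] also requires $\alpha<2h/(1+e^{-c_0h})$. That condition makes $\mathcal T_{h,\alpha}$ a contraction but is not needed for (7)–(11). Appendix B.1 shows that $K=\|a_{n+1}\|_\infty$, so (9) also recovers the constant of [1, Proposition 3.4].

The idea of the proof is to fix $y$ and study the real functions $F_i(s)=\mathcal T_su_i(y)$ together. By Lemma 2.1 and Proposition 3.1, they satisfy

$$
\boxed{\,F_i'=\delta F_i\,},\qquad 0\le i<n.
\tag{12}
$$

We must compare $F_n(0)=u_n(y)$ with $F_0(h)=\mathcal T_hu_0(y)$. Newton's formula expands the first in differences at $(i,s)=(0,0)$, and Taylor's formula expands the second in derivatives at the same point. By (12), the differences equal the derivatives, so only the weights $\binom nj\xi^j$ and $h^j/j!$ differ.

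## 4 Conclusions, limitations and future work

The approximation theorem for INEUS reduces to the scalar identity (12). The iterates provide all the differentiability that Taylor's formula needs, which is why the semigroup machinery can be omitted.

The scope of the theorem is unchanged. It concerns one epoch of exact regressions for a linear equation. Its constants involve $a_2,\dots,a_{n+1}$, so it does not by itself give convergence as $n\to\infty$. Inexact regressions would add a forcing term to (12), which may be a useful starting point for bounding training errors.

## A Proof of theoretical results

### A.1 Proof of Lemma 2.1

Both $u_i$ and $u_{i+1}$ lie in $\mathcal C_\varphi$, so $\delta u_i\in\mathcal C_0$. Put $G=\mathcal G_\xi(Y,E_1,u_i)$ and $m=u_i+\xi\mathcal Au_i$. Independence gives $\mathbb E[G\mid Y]=m(Y)$, so the loss (2) equals

$$
\mathbb E\big[(v(Y)-m(Y))^2\big]+\mathbb E\big[(m(Y)-G)^2\big].
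$$

Hence $\{u_{i+1}\ne m\}$ is a $\mu$-null set. It is relatively open in $D_T$ by continuity, and therefore empty because $\mu$ has full support. ∎

### A.2 Proof of Proposition 3.1

Let $y=(t,x)$ and $\rho=T-t$. If $\rho=0$, then $\mathcal T_s\psi(y)$ is constant and $\mathcal S_sg(y)=0$, so assume $\rho>0$. By Itô's formula for jump-diffusions and $dZ_s=-c(Y_s^y)Z_s\,ds$, the process

$$
M_s=Z_s\psi(Y^y_s)-\psi(y)+\int_0^sZ_r\,(f-g)(Y^y_r)\,dr
$$

is, on $[0,\rho)$, a sum of stochastic integrals against $W$ and the compensated jump measure. It is thus a local martingale. Since $|M_s|\le2\|\psi\|_\infty+T\|f-g\|_\infty$, we get $\mathbb EM_s=0$ for $s<\rho$.

The compensator of $N$ has no atoms in time, so $Y^y$ is almost surely continuous at each fixed time. Dominated convergence then shows that $\mathbb EM_\rho=0$ and that $r\mapsto\mathcal S_rg(y)$ is continuous. For any $s\ge0$, the identity $\mathbb EM_{s\wedge\rho}=0$ and Fubini's theorem give

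$$
\mathcal T_s\psi(y)-\psi(y)=\int_0^{s\wedge\rho}\mathcal S_rg(y)\,dr=\int_0^s\mathcal S_rg(y)\,dr.
$$

The last equality holds because $g(T,\cdot)=0$ forces $\mathcal S_rg(y)=0$ for $r\ge\rho$. The integrand is continuous, and the claim follows. ∎

### A.3 Proof of Theorem 3.2

**Derivatives are differences.** For an arbitrary $y\in\bar D_T$, put $F_i(s)=\mathcal T_su_i(y)$, $0\le i\le n$. The source term in (4) cancels in differences, so

$$
\delta^jF_i(s)=\mathcal S_s(\delta^ju_i)(y),\qquad j\ge1,\quad i+j\le n.
\tag{13}
$$

By Lemma 2.1, Proposition 3.1 applies with $\psi=u_i$ and $g=\delta u_i$ for each $i<n$. It shows that $F_i$ is $C^1$ and $F_i'=\delta F_i$, which is (12).

For $j<n$, the function $\delta^jF_0$ is a linear combination of $F_0,\dots,F_j$, so it is $C^1$ with derivative $\delta^{j+1}F_0$. Thus $F_0\in C^n([0,\infty))$ and, by (13),

$$
F_0^{(j)}(s)=\mathcal S_s(\delta^ju_0)(y),\qquad1\le j\le n.
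\tag{14}
$$

It follows that $\delta^ju_0=a_j$ for $1\le j\le n$. Indeed, the case $j=1$ is (3). If it holds for some $j<n$, then (14) and the definition of $\mathcal A_0$ give, for every $y$,

$$
\delta^{j+1}u_0(y)=F_0^{(j+1)}(0)=\lim_{s\downarrow0}\frac{\mathcal S_sa_j(y)-a_j(y)}s=a_{j+1}(y).
$$

**Newton's formula.** The index shift is $1+\xi\delta$, and $\binom nj\xi^j=p_{n,j}h^j/j!$. Hence

$$
u_n=(1+\xi\delta)^nu_0=u_0+\sum_{j=1}^n\binom nj\xi^ja_j
=u_0+\sum_{j=1}^n\frac{h^j}{j!}\,a_j+E_n(h),
\tag{15}
$$

which gives (7). The number $1-p_{n,j}$ is the probability of a repetition among $j$ independent uniform draws from $n$ objects. A union bound over pairs gives $0\le1-p_{n,j}\le j(j-1)/(2n)$, and inserting this in (5) proves (8).

**Taylor's formula.** By (14), $F_0^{(j)}(s)=\mathcal S_sa_j(y)$ for $1\le j\le n$. Taylor's formula with integral remainder for the real $C^n$ function $F_0$ therefore yields

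$$
R_{n+1}(h)(y)=F_0(h)-\sum_{j=0}^n\frac{h^j}{j!}F_0^{(j)}(0)
=\int_0^h\frac{(h-s)^{n-1}}{(n-1)!}\,(\mathcal S_sa_n-a_n)(y)\,ds.
$$

The quotient defining $K$ converges as $s\downarrow0$, because $a_n\in D(\mathcal A_0)$, and it never exceeds $2\|a_n\|_\infty/s$. Hence $K<\infty$. Bounding the last factor of the integrand by $Ks$ proves (9).

**Comparison.** By (15) and (6),

$$
u^{(k+1)}-\mathcal T_{h,\alpha}u_0=\frac\alpha h\,(u_n-\mathcal T_hu_0)=\frac\alpha h\big(E_n(h)-R_{n+1}(h)\big).
$$

Neither $K$ nor the $a_j$ depend on $h$ or $\alpha$, so (8) and (9) give (10). Setting $\alpha=h$ gives (11). ∎

## B Additional theoretical results

### B.1 The constant in the Taylor remainder

The theorem needs only $K<\infty$, but the Markov property of $X$ determines $K$ exactly. Conditioning at time $r\wedge(T-t)$ in (4) gives $\mathcal S_{r+s}=\mathcal S_r\mathcal S_s$. Hence, for every $s>0$,

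$$
\|\mathcal S_sa_n-a_n\|_\infty
=\Big\|\sum_{i=0}^{m-1}\mathcal S_{is/m}\big(\mathcal S_{s/m}a_n-a_n\big)\Big\|_\infty
\le m\,\|\mathcal S_{s/m}a_n-a_n\|_\infty
\xrightarrow[m\to\infty]{}s\,\|a_{n+1}\|_\infty.
$$

Thus $K\le\|a_{n+1}\|_\infty$. Letting $s\downarrow0$ in the definition of $K$ gives equality, that is, $K=\|\mathcal A_0^n(\mathcal Au_0)\|_\infty$.

### B.2 Continuity of the residuals

Both proofs use continuity of $\mathcal Au_i$ to pass from a $\mu$-almost-everywhere identity to a pointwise one. Without it, the conclusion can fail.

Take $d=1$, $n=2$, $\sigma=\lambda=0$, $c=1$, $\varphi=0$ and $u_0=0$, with

$$
b(t,x)=\mathbf 1_{\mathbb Q}(t),\qquad f(t,x)=(T-t)^3\sin x.
$$

The process $X$ is constant, so $\mathcal S_sf=e^{-s}(T-t-s)_+^3\sin x$. Hence $a_1=f\in D(\mathcal A_0^2)\cap\mathcal C_0$ and $a_2=\partial_tf-f$.

Let $\mu$ have full support and be concentrated on rational times, so that $b=1$ holds $\mu$-almost everywhere. Then

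$$
u_1=\xi f,\qquad u_2=2\xi a_1+\xi^2(a_2+\partial_xf)
$$

lie in $\mathcal U\cap\mathcal C_\varphi$ and have zero loss in (2). However, (7) would require $u_2=2\xi a_1+\xi^2a_2$.
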